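# A threshold theorem for coherent errors via faulty Zeno kicks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unitary kicks can switch off unwanted dynamics, but the usual guarantees require kicks that are exact, or increasingly fast, or both. We consider a lattice of qubits on which every layer of gates, the kicks included, has its own unknown static coherent error. The errors may include crosstalk with steep power-law tails. We prove that below a threshold depending only on the spatial dimension, every circuit can be executed to arbitrary accuracy, up to one unavoidable change of frame close to the identity. The protocol needs no trusted gate, extra qubit, measurement or calibration. For $N$ qubits, depth $D$, accuracy $\epsilon$ and error strength $\delta$, the time overhead is $O((ND/\epsilon)^{C/\ln(1/\delta)})$, and this exponent is optimal up to the constant $C$. If $Z$ kicks are exact, the frame is diagonal and has no effect on experiments in the computational basis.

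## I. Introduction

A main reason to characterize a quantum processor is to remove its errors. Many of these are coherent and repeat from one use of a gate to the next: miscalibrated pulses, residual couplings and crosstalk. Franceschetto et al. [1] proposed to benchmark large devices through the quantum Zeno effect. Their protocol cuts a chain into patches with virtual $Z$ gates [2] and learns each patch by tomography.

Their analysis takes the kicks to be exact. It also asks for a kick rate of order $T\|H\|^2/\epsilon$ over an evolution time $T$, which is quadratic in the number of qubits. Shin et al. [3] have since obtained a control scale that is independent of system size and polylogarithmic in the precision, using trusted single-qubit fields. On real hardware, however, the clock rate is fixed and the controls are themselves a source of error. Can a large device, all of whose operations are wrong by a fixed amount, cancel its own errors?

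Fault tolerance achieves this by encoding the data and consuming fresh ancillas [4–6]. Open-loop methods avoid those resources [7–13]. To our knowledge, their published guarantees of arbitrary accuracy require trusted controls, errors of a special form, or an error strength that decreases with the system size or the target error.

Here we show that none of these conditions is needed. Short circuits that should equal the identity expose the error of each gate. Random kicks combine them into an integer multiple of that error, and an identity of the Clifford+$\mathsf T$ group divides the integer out. The result is then applied in reverse. A round of this procedure greatly amplifies a few error terms, but it removes almost all the others. We prove convergence by measuring errors with a fractional moment, in which the removal outweighs the amplification.

Section II sets up the model and two tools, and Section III describes the protocol. Section IV states the guarantees, and Section V compares them with earlier work. The proofs are in the appendices.

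## II. Preliminaries

The $N$ qubits occupy a finite set $\Lambda\subset\mathbb Z^d$, with $\ell_1$ distance $|x-y|$. A *layer* is a product of gates with disjoint supports. The gates are the single-qubit Cliffords (including $\mathsf H$ and $\mathsf S$), $\mathsf T$, $\mathsf T^\dagger$, and CZ on neighboring qubits. Unitaries are compared up to a global phase, and we write $A^U=U^{-1}AU$.

A *string* $a$ is a nonidentity Pauli operator with finite support, of weight $|a|$. Give $\mathbb Z^d$ the metric $\rho(x,y)=1+\ln|x-y|$ for $x\ne y$. The *size* $\ell(a)$ is one plus the least $\rho$-length of a tree whose vertices lie in $\mathbb Z^d$ and include the support of $a$. Then $|a|\le\ell(a)$, and $\ell$ is subadditive on products of strings connected by overlapping supports.

A *path* is an integrable Hermitian function $A(t)=\sum_aA_a(t)\,a$ on a bounded interval. It generates $\mathcal U(A)=\mathcal T e^{-i\int A}$, and its *mean* is $\bar A=\int A$. An *error of strength* $\delta$ is a unitary $\mathcal U(A)$ with
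$$\int|A_a(t)|\,dt\le\delta^{\ell(a)}\quad\text{for all }a.\tag{1}$$
A *device of strength* $\delta$ assigns such an error to each layer $G$, and applies
$$\tilde G=G\,\mathcal U(A_G)$$
whenever $G$ is requested. The errors are unknown, and those of different layers may be unrelated.

Condition (1) allows two-qubit crosstalk of amplitude $\delta^2r^{-\ln(1/\delta)}$ at distance $r$. It also covers pulses of duration $\tau$ applied in the presence of an unknown finite-range Hamiltonian of local strength $J$. In the interaction picture the error path has finite range and integrated coefficients $O(\tau J)$, so (1) holds once $\tau J$ is below a constant independent of $N$.

### A. Words and loops

A *word* $w$ is a formal product of layers and their formal inverses, read from right to left. Its ideal value is $[w]$ and its value on the device is $\tilde w$. The formal inverse $G^{-1}$ has device value $\tilde G^{-1}$ and cannot be executed. It differs from the layer $G^\dagger$, which has its own error.

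Moving the ideal gates to the left gives $\tilde w=[w]\,\mathcal U(A_w)$. The path $A_w$ concatenates the paths of the layers, reversed and negated for inverses, each conjugated by the ideal value of an initial segment of $w$. Its mean $E(w)$ satisfies
$$E(w_2w_1)=E(w_2)^{[w_1]}+E(w_1),\qquad E(w^{-1}w)=0.\tag{2}$$

A *loop* is a word with $[w]=1$. On loops, $E$ is additive and $E(v^{-1}wv)=E(w)^{[v]}$. Any integer combination of conjugations $\mathcal D=\sum_i\pm(\cdot)^{[v_i]}$ can therefore be applied to the unknown mean of a loop:
$$\mathcal D(w):=\prod_i(v_i^{-1}wv_i)^{\pm1},\qquad E(\mathcal D(w))=\mathcal D E(w).\tag{3}$$

### B. Fractional mass

Fix $0<s\le1$. The *majorant* $m_a$ of a family $\mathcal A$ of paths is the supremum of $\int|A_{a'}|$ over the family and over all translates $a'$ of $a$. Operators count as constant paths of unit duration. For $\mu\ge0$, the *mass* of the family is
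$$\|\mathcal A\|_\mu=\sum_{[a]}m_a^s\,e^{\mu\ell(a)},$$
where the sum runs over translation classes of strings. Our families include all devices, lattices and layers at once. Fractional moments are borrowed from localization theory [14], and decreasing exponential weights from the theory of prethermalization [15].

Mass is subadditive under sums and unions of families. Summing or concatenating $M$ members of one family multiplies the majorant by at most $M$, and hence the mass by at most $M^s$. Each member satisfies
$$\|\mathcal U(A)-1\|\le\int\|A(t)\|\,dt\le N\|\mathcal A\|_\mu^{1/s}.\tag{4}$$

The first lemma says that only the mean of a path matters at first order.

**Lemma 1.** Let $0<\sigma\le\min(1,\mu)$ and $\|\mathcal A\|_\mu\le\sigma^2/8$. For each $A\in\mathcal A$ there is a path $A'$ with $\mathcal U(A')=\mathcal U(A)$, and
$$\|\{A'\}\|_{\mu-\sigma}\le\|\{\bar A\}\|_{\mu-\sigma}+4\sigma^{-2}\|\mathcal A\|_\mu^2 .$$

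Call a unitary *$P$-sparse* if it is a product of arbitrary one-qubit and nearest-neighbor two-qubit gates at mutual distance at least $P$.

**Lemma 2.** Let $P$ exceed a constant depending on $d$, let $\sigma=(\ln P)^{-1/2}$, and let $\sigma\le\mu\le2$. Then
$$\|\{A^F:A\in\mathcal A,\ F\text{ is }P\text{-sparse}\}\|_{\mu-\sigma}\le32e^2d\,(\ln P)\,\|\mathcal A\|_\mu .$$

Conjugation by a Pauli layer, however dense, leaves the majorant unchanged.

## III. Protocol overview

The protocol proceeds in rounds, as in concatenated decoupling [16]. In a round at scale $P$, the *letters* are all layers of $X$ gates, all layers of $Z$ gates, and all $P$-sparse layers. The round replaces each letter by a more accurate word. It does so in three stages, none of which uses information about the errors.

**Stage 1: drawing the kicks.** Choose a prime $p\in[P,2P]$ uniformly at random. Color each site by its residue modulo $p$, and number the colors $1,\dots,K=p^d$. Let $L=2^j$ satisfy $P^{2d+1}\le L<2P^{2d+1}$, and choose a uniformly random linear map $\phi:\mathbb F_2^j\to\mathbb F_2^K$. Both choices are standard forms of hashing [17].

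For $u\in\mathbb F_2^j$, let $X_u$ and $Z_u$ act on the sites whose color $c$ has $\phi(u)_c=1$. The *kicks* are the $L^2$ words $h=X_uZ_v$, counted with multiplicity. Their Zeno projection is
$$\Pi A=L^{-2}\sum_hA^h .$$

If the sites of a string have distinct colors, its $X$ part and $Z$ part are vectors in $\mathbb F_2^K$. Call the string *exposed* if, in addition, the restriction of each part to the colors $\le c$ is either zero or not orthogonal to the image of $\phi$, for every $c$. The projection $\Pi$ annihilates exposed strings.

**Stage 2: extracting and cancelling the error.** Equation (3) offers only integer coefficients, whereas we need to divide by $L^2$. The following identity makes this possible.

**Lemma 3.** There is a fixed integer combination $\mathcal J$ of conjugations by single-qubit Clifford+$\mathsf T$ words that annihilates the identity and multiplies each of $X,Y,Z$ by $1/2$.

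Expand $\mathcal J^{4j}$, and let $\mathcal J_c$ be the same combination with each word applied to all sites of color $c$. Write $h_{<c}$ for the kick $h$ restricted to the colors below $c$, and set
$$\mathcal D A=\sum_{c=1}^K\mathcal J_c\Bigl(\sum_hA^{h_{<c}}\Bigr).$$
Let $a$ be exposed, with first color $c_0$. The terms with $c<c_0$ vanish because $\mathcal J$ annihilates the identity. Those with $c>c_0$ vanish in the sum over $h$. The remaining term gives
$$\mathcal Da=L^{-4}L^2a=L^{-2}a.\tag{5}$$

Order the letters by the Clifford hierarchy [18]. The $X$ and $Z$ layers have rank 1, the other Clifford letters have rank 2, and the rest have rank 3. For $G$ of rank 2 or 3, the operator $GhG^{-1}$ is the ideal value of a word $h_G$ in letters of lower rank. For rank 2 it is an $X$ layer times a $Z$ layer. For rank 3 it also contains a sparse layer of $\mathsf S$ gates, since $\mathsf TX\mathsf T^\dagger\propto\mathsf SX$.

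Define corrected letters $G^*$ by induction on rank:
$$G^*=G\,\mathcal D(y_G)^{-1},\qquad
y_G=\begin{cases}\prod_h(Gh)^{-1}(hG),&\text{rank }1,\\[2pt] \prod_h(Gh^*)^{-1}(h_G^*G),&\text{ranks }2,3.\end{cases}\tag{6}$$
A star on a word means that each of its letters is corrected. Every factor of $y_G$ is a loop. Averaging such relations over a group is also how approximate representations are made exact [19]. If the $Z$ layers are known to be exact, we set $G^*=G$ for them.

**Stage 3: removing formal inverses.** For a letter $G$, form a directed graph on $\mathbb F_2^j\times\mathbb F_2^j$. From each vertex $\gamma$ draw an edge to $\gamma+(u,v)$ labeled $X_uZ_v$, for every $(u,v)$. Also draw a self-loop labeled $G^\dagger G$ at each vertex. An Eulerian circuit that starts with this self-loop at the origin spells a loop $e_G=\check G\,G$ without formal inverses. Every label occurs once in the frame of every kick, so
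$$E(e_G)=L^2\,\Pi\Bigl(E(G^\dagger G)+\sum_hE(h)\Bigr).\tag{7}$$
This is Eulerian decoupling [20], used to build an inverse as in [12, 13]. Substituting $\check G$ for each formal inverse $G^{-1}$ turns every corrected letter $G^*$ into an executable word $G'$.

> **Algorithm 1**
>
> **Input:** a circuit $Q$ and a number of rounds $k$.
>
> 1. Set $P_i=P_0^{(3/2)^i}$, with $P_0$ a constant depending on $d$.
> 2. Draw $(p,\phi)$ independently at each scale $P_i$.
> 3. Split every layer of $Q$ into $P_k$-sparse layers.
> 4. For $i=k-1,\dots,0$, replace every letter $G$ by its word $G'$ at scale $P_i$.
>
> **Output:** the resulting schedule of layers.

## IV. Performance guarantees

We begin with a single round. In this statement a device is any assignment of error paths to the letters.

**Theorem 1.** There are positive constants $C,P_0,s_0$, depending only on $d$, with the following property. Let $s\le s_0$, $P\ge P_0$ and $1\le\mu\le2$. Consider a collection of devices whose letters at scale $P$ satisfy $\|\{A_G\}\|_\mu\le1/P$.

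Every word $G'$ has length at most $P^C$. With probability at least $1-P^{-1/4}$, for all these devices and all letters,
$$\widetilde{G'}=e^{iB}\,G\,\mathcal U(A'_G)\,e^{-iB},$$
where $B$ depends on the device but not on $G$, and
$$\|\{A'_G\}\|_{\mu-C/\sqrt{\ln P}}\le P^{-3/2},\qquad\|\{B\}\|_\mu\le2^s/P .$$
In the variant with exact $Z$ layers, $B$ is diagonal and those layers remain exact.

Iterating the theorem gives the threshold.

**Main result.** For each $d$ there are constants $\delta_0,C>0$ such that, for $0<\delta\le\delta_0$, the following holds with probability at least $0.99$ over a single draw of the kicks.

For every finite $\Lambda$ and every device of strength $\delta$, there is an error $W$ of strength $\delta^{1/C}$ with this property. For every circuit $Q$ of depth $D$ and every $\epsilon\in(0,1)$, Algorithm 1, with $k$ chosen from $N,D,\epsilon,\delta$, outputs a schedule of at most
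$$C\,D\,(ND/\epsilon)^{C/\ln(1/\delta)}$$
layers whose value $\tilde Q$ on the device satisfies
$$\|\tilde Q-WQW^\dagger\|\le\epsilon .$$
In the variant with exact $Z$ layers, $W$ is diagonal.

No device-independent protocol can remove $W$. A device that applies $WGW^\dagger$ for every $G$, with $W$ a small one-qubit $Z$ rotation, satisfies (1) and conjugates every schedule by $W$. This is the gauge freedom of gate set tomography [21]. The main result shows that it is the only obstruction.

A diagonal $W$ affects neither preparation nor measurement in the computational basis. With the exact virtual $Z$ kicks of [1], and ideal preparation and readout in that basis, the output distribution of $Q$ is therefore reproduced on the original $N$ qubits.

The frame also cancels when $Q$ consists of idle layers. Faulty kicks at a fixed rate then return every many-body state to itself, within $\epsilon$, at arbitrarily late times. The required rate is independent of $N$, the time and $\epsilon$.

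In general $W$ acts only at the two ends of the computation. A majority vote, in the spirit of algorithmic cooling [22], removes its effect.

**Corollary.** In the setting of the main result, suppose that preparation of $|0\cdots0\rangle$ is followed by an error of strength $\delta$, and that the final readout is preceded by one. Let $Q$ be an $n$-qubit circuit of depth $D$. Its output distribution can be sampled within total variation distance $\epsilon$ using $O(n\log(2n/\epsilon))$ qubits of a connected lattice and $\mathrm{poly}(n,D,1/\epsilon)$ layers. No operation is assumed exact, and there is no intermediate measurement or reset.

Finally, the exponent in the overhead has the right order.

**Theorem 2.** Let $8\epsilon<\delta\le1/16$, and let $\Lambda$ contain a line segment of at least $\ln(1/8\epsilon)/\ln(1/\delta)$ sites. Suppose that on every device of strength $\delta$, a fixed schedule is within $\epsilon$ of some unitary conjugate of a one-qubit $X$ gate. Then its length is at least
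$$\tfrac1{16}\,(8\epsilon)^{-\ln4/\ln(1/\delta)} .$$

## V. Discussion and Conclusion

We have shown that static coherent errors have an accuracy threshold that relies on neither redundancy nor any exact gate. The errors never have to be learned, and one schedule serves every device below threshold.

The closest earlier results each assume more. Composite pulses correct amplitude errors of known form [7, 8]. Dynamically corrected gates [9] tolerate a quantum bath, which we do not treat. Their concatenated version [10] assumes an ideal controller, and its bound involves the global norm of the error Hamiltonian and has a positive minimum at fixed pulse duration. Calderon-Vargas and Kestner [11] correct any systematic error of one two-qubit gate, given accurate one-qubit gates. Sardharwalla et al. [12] refocus an unknown unitary using exact controls, and Bouland and Giurgica-Tiron [13] obtain accurate inverses from approximate Pauli gates. In both of these works the convergence conditions depend on the Hilbert space dimension.

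Our result is asymptotic. We have not optimized the constants, and the threshold produced by the proof is far too small for present hardware. For the same reason, the admissible power laws are much steeper than dipolar ones. The errors must also be unitary and repeatable. Drift, leakage and decoherence are not corrected, and a deviation $\xi$ per executed layer adds up to $\xi$ times the length of the schedule.

It remains open whether a practical threshold can be reached, and whether the theorem holds on all coupling graphs of bounded degree.

## Appendix A: Proof of the lemmas

**Lemma 1.** Parametrize $A$ by $t\in[0,1]$, and let $U_\lambda(1,t)$ be the propagator of $\lambda A$ from $t$ to $1$. Duhamel's formula gives $i\partial_\lambda U_\lambda(1,0)=A'(\lambda)U_\lambda(1,0)$, where
$$A'(\lambda)=\int_0^1U_\lambda(1,t)\,A(t)\,U_\lambda(1,t)^\dagger\,dt .$$
Thus $A'$, as a path in $\lambda\in[0,1]$, generates $\mathcal U(A)$.

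Expand the conjugation in nested commutators. The zeroth order is $\bar A$. Group the other terms by the innermost string $b$ and the multiplicities $k_a$ of the outer strings. All terms in a group are proportional to the same string $b\prod_aa^{k_a}$. Summing over their time orderings bounds the total coefficient by
$$m_b\prod_a(2m_a)^{k_a}/k_a! .$$
The group vanishes unless $S=\{a:k_a>0\}$, together with $b$, is connected by overlaps. In that case the resulting string has size at most $\ell(b)+\sum_{a\in S}\ell(a)$.

We take the power $s$ only after this grouping. Since $(2m_a)^s\le1/2$, we have $\sum_{k\ge1}(2m_a)^{sk}\le4m_a^s$. With $z_a=4m_a^se^{(\mu-\sigma)\ell(a)}$, it follows that
$$\|\{A'-\bar A\}\|_{\mu-\sigma}\le\sum_{[b]}m_b^se^{(\mu-\sigma)\ell(b)}\bigl(\Xi(b)-1\bigr),\qquad\Xi(b)=\sum_S\prod_{a\in S}z_a .$$
The last sum runs over the finite sets connected to $b$, including the empty set.

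We bound $\Xi$ by the usual tree argument [23]. Put $\kappa=4\|\mathcal A\|_\mu/\sigma\le\sigma/2$. Since $|a|\le\sigma^{-1}e^{\sigma|a|/2}$, every site $x$ satisfies
$$\sum_{a\ni x}z_ae^{\kappa|a|}=\sum_{[a]}|a|\,z_ae^{\kappa|a|}\le\kappa .$$
Let $\Xi_n$ count only the sets whose members are within $n$ overlap steps of $b$. Then $\Xi_0=1$, and decomposing a breadth-first spanning tree at its root gives
$$\Xi_{n+1}(b)\le\prod_{a\text{ overlapping }b}\bigl(1+z_a\Xi_n(a)\bigr).$$
By induction, $\Xi(b)\le e^{\kappa|b|}$. Convexity gives $e^{\kappa|b|}-1\le(\kappa/\sigma)e^{\sigma|b|}$, which proves the lemma. ∎

**Lemma 2.** Walking around an optimal tree for $a$ gives a closed tour of $\rho$-length at most $2\ell(a)$. Sites in different gates of $F$ are at $\rho$-distance at least $\ln P$. Hence $a$ meets at most $n=1+2\ell(a)/\ln P$ gates.

The operator $a^F$ is therefore a combination, with coefficients of modulus at most one, of *descendants* of $a$. These are the strings obtained by choosing at most $n$ sites of $a$, choosing a neighbor of each, and overwriting those pairs with arbitrary Paulis. The definition does not involve $F$ and commutes with translations. Each descendant has size at most $\ell(a)+n$, and their number is at most
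$$\sum_{i\le n}\binom{|a|}{i}(32d)^i\le(32d\ln P)^n\,e^{\ell(a)/\ln P}.$$

For large $P$ we have $(1+2\ln(32e^2d\ln P))/\ln P\le\sigma$. The sum of $e^{(\mu-\sigma)\ell(b)}$ over descendants $b$ is then at most $32e^2d\,(\ln P)\,e^{\mu\ell(a)}$. The new majorant of $b$ is at most the sum of $m_a$ over the strings from which $b$ descends. Taking the power $s$ and summing over translation classes proves the lemma. ∎

**Lemma 3.** Let $g$ rotate the Bloch sphere by $\theta_g$. Sum the conjugations by $V^{-1}gV$ over the 24 single-qubit Cliffords $V$. This map multiplies the identity by 24. By Schur's lemma, it multiplies $X,Y,Z$ by $8(1+2\cos\theta_g)$. Subtract the same sum for a Clifford of order three, which has $1+2\cos\theta=0$. The difference annihilates the identity and still has multiplier $8(1+2\cos\theta_g)$.

The attainable multipliers form an additive group. The choice $g=\mathsf S$ shows that it contains 8. The word $\mathsf{THTH}$ has $\cos(\theta/2)=\cos^2(\pi/8)$, so $t:=2\cos\theta=\sqrt2-\tfrac12$. Since $2\cos k\theta$ is a monic integer polynomial of degree $k$ in $t$, the powers of this word show that the group contains $8\mathbb Z[t]$. Finally $2-t-t^2=1/4$, so the group contains $8(2-t-t^2)^2=1/2$. ∎

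## Appendix B: Proof of Theorem 1

Set $\sigma=(\ln P)^{-1/2}$. Below, $C$ denotes a constant depending only on $d$. It is enlarged a bounded number of times and never depends on $s$.

**Lengths and frames.** The map $\mathcal D$ has at most $KL^2C^{4j}\le P^C$ terms, each a conjugation by a word of length $O(j)$. There are three ranks, and $e_G$ has length $O(L^4)$. All words in Section III therefore have length at most $P^C$.

An *$n$-frame* is a Pauli layer times at most $n$ unitaries that are each $P$-sparse. Conjugation by a Pauli layer preserves sparsity, so an $n$-frame times an $n'$-frame is an $(n+n')$-frame, and the inverse of an $n$-frame is an $n$-frame.

The initial segments of the conjugating words in $\mathcal D$, and those of $e_G$, have 1-frames as ideal values. Concatenating or inverting loops creates no new such values. Each rank in (6), and the substitution in Stage 3, adds only a bounded number of further factors. Hence there is an absolute constant $n_0$ such that every initial segment of every word above has an $n_0$-frame as its ideal value.

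Let $m^*$ be the majorant of all paths $A_G^F$, with $F$ an arbitrary $n_0$-frame. It does not depend on $(p,\phi)$. Applying Lemma 2 $n_0$ times gives
$$\sum_{[a]}(m^*_a)^se^{(\mu-n_0\sigma)\ell(a)}\le(\ln P)^C/P.\tag{8}$$
Call a family *controlled* if its majorant is at most $P^Cm^*$. The paths and means of all our words are controlled.

**Hidden strings.** Call a translation class *hidden* if some member is not exposed. Two sites of $a$ can share a color only if $p$ divides a fixed nonzero coordinate of their difference. That coordinate has modulus at most $e^{\ell(a)}$, so it has at most $\ell(a)/\ln P$ prime factors that are at least $P$. For large $P$ there are at least $P/(3\ln P)$ primes in $[P,2P]$. A repeated color thus has probability at most $3\ell(a)^3/P$, and this event is the same for all translates.

If the colors are distinct, there are at most $K$ translates to check, with at most $2K$ nonzero vectors each. Each vector is orthogonal to the image of $\phi$ with probability $1/L$. Therefore
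$$\Pr\bigl([a]\text{ is hidden}\bigr)\le3\ell(a)^3/P+2K^2/L\le C\ell(a)^3/P .$$
Use $\ell^3\le6\sigma^{-3}e^{\sigma\ell}$, (8) and Markov's inequality. With probability at least $1-P^{-1/4}$,
$$\sum_{[a]\text{ hidden}}(m^*_a)^se^{(\mu-(n_0+1)\sigma)\ell(a)}\le(\ln P)^CP^{-7/4}.\tag{9}$$
Assume (9) from now on.

Call a family *negligible* if its mass at $\mu-C\sigma$ is at most $(\ln P)^CP^{Cs-7/4}$. Write $A\approx A'$ if the differences form a negligible family. By (9), the hidden part of a controlled family is negligible. Negligibility is preserved by conjugation with $n_0$-frames, by Lemma 2. It is also preserved by sums of $P^C$ terms, which cost only a factor $P^{Cs}$. Splitting a controlled family into its hidden part and the rest, and using (5), we obtain
$$\Pi A\approx0,\qquad\mathcal DA\approx L^{-2}A\qquad\text{for controlled }A.\tag{10}$$

**Cancellation at first order.** Define
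$$B=L^{-2}\sum_hE(h),\qquad\hat E(w)=E(w)+B^{[w]}-B .$$
The majorant of $B$ is at most twice that of the letters, so $\|\{B\}\|_\mu\le2^s/P$. The map $\hat E$ also obeys (2), and it agrees with $E$ on loops. The family $\hat E(G)$ is controlled.

We show by induction on rank that $\hat E(G^*)\approx0$. By (2), $E(w_2^{-1}w_1)=E(w_1)-E(w_2)$ whenever $[w_1]=[w_2]$, and the same holds for $\hat E$. For rank 1 this gives
$$L^{-2}E(y_G)=E(G)-\Pi E(G)+B^G-B\approx\hat E(G).$$
For ranks 2 and 3 it gives
$$L^{-2}E(y_G)=\hat E(G)-\Pi\hat E(G)+L^{-2}\sum_h\bigl(\hat E(h_G^*)^G-\hat E(h^*)\bigr)\approx\hat E(G).$$
The last sum is negligible because $h^*$ and $h_G^*$ consist of at most three corrected letters of lower rank. In all cases, (3), (6) and (10) yield
$$\hat E(G^*)=\hat E(G)-\mathcal DE(y_G)\approx0 .$$

Replacing a formal inverse $G^{-1}$ by $\check G=e_GG^{-1}$ changes the mean by an $n_0$-frame conjugate of $E(e_G)$. This is negligible by (7) and (10). There are at most $P^C$ replacements, so $\hat E(G')\approx0$.

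**Higher orders.** We have the exact identity
$$e^{-iB}\,\widetilde{G'}\,e^{iB}=G\;e^{-iB^G}\,\mathcal U(A_{G'})\,e^{iB}.$$
The last three factors are generated by a controlled path with mean $\hat E(G')$. Now fix $C$ and choose $s_0\le1/(8C)$. At $\mu-C\sigma$, these paths have mass at most $(\ln P)^CP^{-7/8}$, and their means have mass at most $(\ln P)^CP^{-13/8}$. For large $P$, Lemma 1 supplies paths $A'_G$ with
$$\|\{A'_G\}\|_{\mu-(C+1)\sigma}\le(\ln P)^CP^{-13/8}+4(\ln P)^{2C+1}P^{-7/4}\le P^{-3/2}.$$

**Exact $Z$ layers.** In this case $B=L^{-2}\sum_{u,v}E(X_u)^{Z_v}$. The sum over $v$ annihilates every exposed string with a nonzero $X$ part, so $B$ differs negligibly from its diagonal part. Use that diagonal part as $B$ throughout. The calculation for $X$ layers changes only by negligible terms. For $Z$ layers, $G'=G$ commutes with $B$, so $\hat E(G)=0$ and we may take $A'_G=0$. The rest of the proof is unchanged. ∎

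## Appendix C: Proof of the main result

A tree with $n$ vertices rooted at the origin is described by one of at most $4^n$ shapes and a displacement on each edge. It supports at most $4^n$ strings. Hence
$$\sum_{[a]}e^{-\gamma\ell(a)}\le e^{-\gamma}\sum_{n\ge1}16^n\Bigl(e^{-\gamma}\sum_{r\in\mathbb Z^d\setminus0}|r|^{-\gamma}\Bigr)^{n-1},$$
which tends to zero as $\gamma\to\infty$.

Enlarge $P_0$ so that $P_0\ge18$, $\sum_iC(\ln P_i)^{-1/2}\le1$ and $\sum_iP_i^{-1/4}\le0.01$. Choose $\beta>2$, depending only on $d$, such that
$$\sum_{[a]}e^{-(\beta-2)\ell(a)}\le1/P_0.\tag{11}$$
Set $s=\beta/\ln(1/\delta)$, and choose $\delta_0$ so that $s\le\min\{s_0,1/(4d),1/\beta\}$. By (1) and (11), the family of all devices of strength $\delta$ on all finite lattices has mass at most $1/P_0$ at $\mu=2$.

Apply Theorem 1 repeatedly. Letters at scale $P_{i+1}$ are also letters at scale $P_i$. The conjugations by $e^{iB}$ cancel between consecutive words, so the output of one round is a valid device for the next. Its errors depend only on the kicks of earlier rounds, and $\mu$ stays in $[1,2]$. All rounds therefore succeed with probability at least $0.99$.

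After $k$ rounds, each letter at scale $P_k$ is implemented by at most $\prod_{i<k}P_i^C\le P_k^{2C}$ physical layers. Their value is
$$W_k\,G\,\mathcal U(A_G^{(k)})\,W_k^\dagger,\qquad W_k=e^{iB_0}\cdots e^{iB_{k-1}},\qquad\|\{A_G^{(k)}\}\|_1\le1/P_k .$$

By (4), $\|B_i\|\le2NP_i^{-1/s}$. Thus $W_k$ converges to a unitary $W$, with $\|W-W_k\|\le4NP_k^{-1/s}$. The concatenated path generating $W$ has mass at most $\sum_i2/P_i\le1$ at $\mu=1$. Its integrated coefficients are therefore at most $e^{-\ell(a)/s}=\delta^{\ell(a)/\beta}$. If all $B_i$ are diagonal, so is $W$. Using (4) again, each compiled letter is within $9NP_k^{-1/s}$ of $WGW^\dagger$.

Sort the gates in a layer of $Q$ by the residue of one of their sites modulo $\lceil P_k\rceil+2$. This gives at most $(2P_k)^d$ layers, each $P_k$-sparse. The total error is at most
$$9ND(2P_k)^dP_k^{-1/s}\le ND\,P_k^{-1/(2s)} .$$
Take the first $k$ with $P_k\ge(ND/\epsilon)^{2s}$. The error is then at most $\epsilon$, and $P_k\le\max\{P_0,(ND/\epsilon)^{3s}\}$. The schedule has at most $DP_k^{2C+2d}$ layers, which is the claimed bound. ∎

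## Appendix D: Proof of the corollary

Divide the qubits into $n$ blocks of odd size $b$. On each block define the permutation
$$\pi(x)=(\mathrm{MAJ}(x),\,x_1\oplus x_2,\dots,x_1\oplus x_b).$$
Let $R$ apply $\pi$ to all blocks, then $Q$ to their first qubits, then $\pi^{-1}$ to all blocks.

Any $b$-qubit unitary can be approximated within $\xi$ by $2^{O(b)}\mathrm{polylog}(1/\xi)$ Clifford+$\mathsf T$ gates without ancillas [24]. For $b=O(\log(2n/\epsilon))$, routing by swaps therefore gives a circuit of polynomial depth within $\epsilon/4$ of $R$. Compile it to accuracy $\epsilon/4$, and report the majority of each block. The measured state is within $\epsilon/2$ of $V_2RV_1|0\cdots0\rangle$. Here $V_1$ combines the preparation error with $W^\dagger$, and $V_2$ combines $W$ with the readout error.

By (11) and $1/s\ge\beta$, each $V\in\{V_1,V_2\}$ has a path with $\sum_{a\ni x}e^{|a|}\int|A_a|\le2/P_0\le1/8$ at every site. Let $\nu$ count the ones in a block. Conjugation by $e^{\pm\nu}$ leaves strings outside the block Hermitian, and gives each other string norm at most $e^{|a|}$. Grönwall's inequality yields $\|e^{\pm\nu}Ve^{\mp\nu}\|\le e^{b/8}$. Hence, for every $w$, the matrix block of $V$ between $\{\nu\le w\}$ and $\{\nu\ge w+b/4\}$, in either direction, has norm at most $e^{-b/8}$.

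Up to an error $ne^{-b/8}$, every block of $V_1|0\cdots0\rangle$ thus has $\nu\le b/4$. On this subspace $Q$ receives the input $|0\cdots0\rangle$. After $R$, the majorities have the output distribution of $Q$. Each block holds its original bit string or the complement, so it has $\nu\le b/4$ or $\nu\ge3b/4$.

On such states, copying one block's majority to a fictitious register commutes with $V_2$ up to an error $4e^{-b/8}$. Copying preserves this subspace, so the $n$ errors add. The joint distribution of the majorities therefore changes by $O(ne^{-b/8})$, and $b=O(\log(2n/\epsilon))$ suffices. ∎

## Appendix E: Proof of Theorem 2

Let $n\ge1$ be the largest integer with $\lambda:=\delta^n>8\epsilon$, and fix a segment of $n$ sites. The schedule has length $M\ge1$. Running it twice gives $m=2M$ layers whose value, on every device, is within $2\epsilon$ of a phase. Suppose that $m\le4^n/2$.

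For a string $a$ on the segment, the device with error $e^{-i\lambda a}$ in every layer satisfies (1). Compare it with the ideal device, and let $F_1,\dots,F_m$ be the ideal values of the initial segments. Then $\prod_te^{-i\lambda a^{F_t}}$ is within $4\epsilon$ of a phase. The operator $S_a=\sum_ta^{F_t}$ is traceless, so Taylor's theorem gives, in the normalized Hilbert–Schmidt norm,
$$\lambda\|S_a\|_{\rm HS}\le4\epsilon+(m\lambda)^2/2 .$$

Sum $\|S_a\|_{\rm HS}^2$ over all $4^n$ Paulis on the segment, including the identity. The term with indices $t,t'$ equals $4^n\langle F,\mathcal EF\rangle$, where $F=F_tF_{t'}^\dagger$ and $\mathcal E$ is the Pauli twirl on the segment. Since $\mathcal E$ is an orthogonal projection, each term is nonnegative, and the diagonal terms equal $4^n$. Removing the contribution of the identity gives
$$\sum_{a\ne1}\|S_a\|_{\rm HS}^2\ge m4^n-m^2\ge4^n .$$

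Some string therefore has $\|S_a\|_{\rm HS}\ge1$. Since $m^2\lambda\le(16\delta)^n\le1$, we obtain $\lambda\le8\epsilon$, a contradiction. Thus $M>4^{n-1}$, and $n\ge\ln(1/8\epsilon)/\ln(1/\delta)-1$ gives the stated bound. ∎
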